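\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tp}{^{\intercal}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sharp Iteration Complexity of Successive Approximations for
Non-convex Stochastic Optimal Control Problems}
\author{Claude}
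\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} We ask how many iterations the method of successive
approximations needs in order to satisfy Peng's maximum principle up to an
integrated residual $\delta$. The diffusion is controlled, the control domain is
compact, and the coefficients have bounded, Lipschitz second derivatives in the
state. For the spike-variation algorithm of Ji and Xu, the worst-case answer is
$\exp(\Theta(\delta^{-2}))$. The lower bound holds for one three-dimensional
problem with suitable random initial guesses, and for a family of
seven-dimensional problems with a constant initial guess. In particular, the
uniform error estimate of order $3/2$ and the cubic descent inequality stated
for that algorithm fail in general, although its residual does tend to zero. We
prove a corrected estimate, weighted by the martingale parts of the two adjoint
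equations. Selecting the spike with this weight lowers the count to
$O(\delta^{-3})$, with a dimension-free constant. When the dimension may grow
with $1/\delta$, this order is optimal among all schemes that build their
controls from the values of the initial guess and of earlier Hamiltonian
minimizers.

\vspace{0.2cm}
\textbf{MSC2020 subject classification:} 93E20, 49M05, 60H10, 90C60

\section{Introduction}

The method of successive approximations (MSA) turns the maximum principle into
an iteration. One solves the state and adjoint equations for the current
control, minimizes the Hamiltonian pointwise, and uses the minimizer to build
the next control. The plain iteration may diverge, and a classical safeguard is
to adopt the minimizer only on a short time interval (see the survey
\cite{CL}). This paper determines how many iterations such a method needs when
the diffusion is controlled and the control domain need not be convex.

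To be specific, consider the cost functional
\begin{equation}\label{cost}
J(u)=\E\Big[\Phi(X^u(T))+\int_0^T f(t,X^u(t),u(t))\dd t\Big],
\end{equation}
where $u$ takes values in a compact set $U$ and
\begin{equation}\label{state}
\mathrm{d}X^u(t)=b(t,X^u(t),u(t))\dd t+\sigma(t,X^u(t),u(t))\dd W(t),
\qquad X^u(0)=x_0 .
\end{equation}
Each control has first- and second-order adjoint pairs $(p^u,q^u)$ and
$(P^u,Q^u)$, which determine a generalized Hamiltonian $\HH^u(t,v)$. Put
\begin{equation}\label{mu}
\Delta_u\HH(t)=\min_{v\in U}\HH^u(t,v)-\HH^u(t,u(t)),\qquad
\mu(u)=\E\int_0^T\Delta_u\HH(t)\dd t\le0 .
\end{equation}
Peng's maximum principle \cite{Peng} says that $\mu$ vanishes at optimal
controls. Our question is how long it takes to reach $|\mu(u^m)|\le\delta$.

For controlled diffusions, Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} and
Sethi and \v{S}i\v{s}ka \cite{SS} obtain descent by adding a penalty to the
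first-order Hamiltonian. Ji and Xu \cite{JX} introduced the residual \eqref{mu}
and an algorithm without a penalty. Let $u_E$ be obtained from $u$ by switching
to the minimizer of $\HH^u$ on a time interval $E$, and write
\begin{equation}\label{rem}
R(u,E)=J(u_E)-J(u)-\E\int_E\Delta_u\HH(t)\dd t .
\end{equation}
At each dyadic level their algorithm tries the first interval that carries at
least its share of $\mu(u)$, and it refines until the cost decreases enough.
Proposition 3.1 of \cite{JX} states that $R(u,E)\le C|E|^{3/2}$ uniformly in $u$
and $E$, and Theorem 3.4 there deduces
\begin{equation}\label{cubic}
J(u^m)-J(u^{m+1})\ge c\,|\mu(u^m)|^3 .
\end{equation}
This would bound the number of iterations by $O(\delta^{-3})$. More recently,
Ji and Liu \cite{JL} proved that the same residual tends to zero for a scheme
based on convex combinations, with convex $U$ and additional structural
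conditions. We know of no earlier lower bound for these methods.

It turns out that \eqref{cubic} fails for the algorithm of \cite{JX}, and that
the true count is exponentially larger. The reason is that $R(u,E)$ contains
terms linear in $q^u$ and $Q^u$, and these processes can concentrate on the very
interval that is tried. Under the assumptions of \cite{JX}, we prove instead
\begin{equation}\label{intro-est}
|R(u,E)|\le C|E|^{1/2}\int_E w_u(t)\dd t,\qquad
w_u(t)=\big(1+\E|q^u(t)|^2+\E|Q^u(t)|^2\big)^{1/2},
\end{equation}
where $w_u$ is bounded in $L^2(0,T)$ uniformly in $u$. Our main results are the
following.
\begin{itemize}
\item For the algorithm of \cite{JX}, at most $\exp(C\delta^{-2})$ iterates have
$|\mu|>\delta$ (Theorem \ref{thm-uniform}). This recovers the conclusion
$\mu(u^m)\to0$ of \cite{JX}.
\item That bound is sharp up to the value of $C$. The residual can exceed
$\delta$ during the first $\exp(c\delta^{-2})$ iterations, either for a fixed
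three-dimensional problem with a random initial guess depending on $\delta$
(Theorem \ref{thm-slow}), or for a seven-dimensional problem depending on
$\delta$ with a constant initial guess (Theorem \ref{thm-const}).
\item If the share of an interval is measured by $w_u(t)\dd t$ instead of
length, then \eqref{cubic} holds and $O(\delta^{-3})$ iterations suffice, with a
dimension-free constant (Theorem \ref{thm-weighted}). No additional equation has
to be solved.
\item In dimension of order $\delta^{-3}$, every scheme that uses only the
values of the initial guess and of earlier Hamiltonian minimizers may need
$\delta^{-3}/16$ iterations (Theorem \ref{thm-opt}).
\end{itemize}
These statements concern the residual of exactly computed iterates. They make no
claim about the gap $J(u^m)-\inf J$ or about discretization errors.

Section 2 fixes the setting. Section 3 proves \eqref{intro-est} and the two
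upper bounds. Section 4 contains the lower bounds.

\section{Preliminaries}

\subsection{Basic settings}
Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented
filtration $(\F_t)$. For a vector, a matrix or an array of derivatives,
$|\cdot|$ is the square root of the sum of the squared entries. For a set of
times, $|\cdot|$ is Lebesgue measure. The state lies in $\R^n$, and
$\sigma^1,\dots,\sigma^d$ are the columns of $\sigma$. A control is a
progressively measurable process with values in a nonempty compact subset $U$
of a Euclidean space. Controls that agree almost everywhere are identified.

\subsection{Problem formulation}
We minimize \eqref{cost} subject to \eqref{state} under the following
conditions.

\begin{assumption}\label{ass}
(i) The functions $b,\sigma,f,\Phi$ are deterministic, measurable, continuous in
$u$ and twice differentiable in $x$. They and their first two $x$-derivatives
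are continuous in $(t,x)$, and $f_{xx},\Phi_{xx}$ are bounded.

(ii) There is $L>0$ such that $|x_0|,|b_x|,|\sigma_x|,|b_{xx}|,|\sigma_{xx}|\le L$.
For $\psi=b,\sigma,f,\Phi$ and all $(t,u)$, the norms of $\psi,\psi_x,\psi_{xx}$
at $x=0$ are at most $L$, and $\psi_{xx}$ is $L$-Lipschitz in $x$.
\end{assumption}

This is Assumption 2.1 of \cite{JX}, together with the continuity in $u$ used
there to select minimizers. In Sections 2 and 3, constants depend only on $L$
and $T$. They do not depend on $n$, $d$, $U$, or the bounds in (i).

Let $H(t,x,p,q,u)=p\tp b(t,x,u)+\sum_i (q^i)\tp\sigma^i(t,x,u)+f(t,x,u)$. With
all coefficients evaluated along $(X^u,u)$ and the superscript $u$ omitted, the
adjoint equations are
\begin{align*}
\mathrm{d}p&=-H_x\dd t+\sum_i q^i\dd W^i,\\
\mathrm{d}P&=-\Big[b_x\tp P+Pb_x+\sum_i\big((\sigma^i_x)\tp P\sigma^i_x
+(\sigma^i_x)\tp Q^i+Q^i\sigma^i_x\big)+H_{xx}\Big]\dd t+\sum_iQ^i\dd W^i,
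\end{align*}
with $p(T)=\Phi_x(X^u(T))$ and $P(T)=\Phi_{xx}(X^u(T))$. The matrices $P,Q^i$
are symmetric. The standard estimates for SDEs and linear BSDEs
\cite[Chapters 1 and 7]{YZ} give, for every control,
\begin{equation}\label{apriori}
\E\sup_t\big(|X^u|^8+|p^u|^2+|P^u|^2\big)
+\E\int_0^T\big(|q^u|^2+|Q^u|^2\big)\dd t\le C .
\end{equation}
Their proofs use only It\^o's formula and the Burkholder--Davis--Gundy and
Gronwall inequalities, whose constants are dimension-free in our norms.

Set $\hat\sigma(t,v)=\sigma(t,X^u(t),v)-\sigma(t,X^u(t),u(t))$ and
\[
\HH^u(t,v)=H(t,X^u(t),p^u(t),q^u(t),v)
+\frac12\sum_i\hat\sigma^i(t,v)\tp P^u(t)\hat\sigma^i(t,v).
\]
This is the $\HH$-function of \cite{JX}, up to a term independent of $v$. By
measurable selection there is a control $v^u$ that minimizes $\HH^u(t,\cdot)$
pointwise, and we fix any such control. For a Borel set $E\subset[0,T]$, let
$u_E$ equal $v^u$ on $E$ and $u$ elsewhere. We define $\Delta_u\HH$, $\mu$, $R$
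and $w_u$ by \eqref{mu}, \eqref{rem} and \eqref{intro-est}.

\section{The algorithm}

\subsection{A weighted error estimate}

\begin{proposition}\label{prop}
Let Assumption \ref{ass} hold. There is $K=K(L,T)\ge1$ such that, for every
control $u$, the numbers $|J(u)|$, $|\mu(u)|$, $\|w_u\|_{L^1}$ and
$\|w_u\|_{L^2}$ are at most $K$, and for every Borel set $E\subset[0,T]$,
\begin{equation}\label{est}
|R(u,E)|\le K|E|^{1/2}\int_Ew_u(t)\dd t .
\end{equation}
\end{proposition}

\begin{proof}
The four bounds follow from \eqref{apriori}. Put $\hat X=X^{u_E}-X^u$ and write
$\mathrm{d}\hat X=B\dd t+\sum_i\Sigma^i\dd W^i$. The two controls agree off $E$,
so the stability estimate for SDEs gives
\begin{equation}\label{stab}
\E\sup_t|\hat X(t)|^8\le C|E|^4 .
\end{equation}
Apply It\^o's formula to $p\tp\hat X+\frac12\hat X\tp P\hat X$. The stochastic
integrals are martingales by \eqref{apriori} and \eqref{stab}. We obtain
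\[
J(u_E)-J(u)=\E I_0+\E\int_0^T(I_1+I_2+I_3)\dd t,
\]
where, with undisplayed arguments taken along $(X^u,u)$,
\begin{align*}
I_0&=\Phi(X^{u_E}(T))-\Phi-\Phi_x\tp\hat X(T)
-\tfrac12\hat X(T)\tp\Phi_{xx}\hat X(T),\\
I_1&=H(t,X^{u_E},p,q,u_E)-H-H_x\tp\hat X-\tfrac12\hat X\tp H_{xx}\hat X,\\
I_2&=\hat X\tp P(B-b_x\hat X)+\sum_i\hat X\tp Q^i(\Sigma^i-\sigma^i_x\hat X),\\
I_3&=\tfrac12\sum_i\big[(\Sigma^i)\tp P\Sigma^i
-(\sigma^i_x\hat X)\tp P\sigma^i_x\hat X\big].
\end{align*}
Let $\Lambda=1+|p|+|q|+|P|+|Q|$ and $\Xi=1+|X^u|+|\hat X|$. Taylor's formula
gives $|I_0|\le C|\hat X(T)|^3$.

Off $E$ we have $|B-b_x\hat X|+|\Sigma-\sigma_x\hat X|\le C|\hat X|^2$ and
$|\Sigma|\le C|\hat X|$, and $H_{xx}$ is $C\Lambda$-Lipschitz in $x$. Hence
$|I_1|+|I_2|+|I_3|\le C\Lambda|\hat X|^3$ there.

On $E$ we have $|B|+|\Sigma|\le C\Xi$ and
$|\Sigma-\hat\sigma(t,v^u)|\le C|\hat X|$. Between $X^u$ and $X^{u_E}$ we also
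have $|H_x|\le C\Lambda\Xi^2$ and $|H_{xx}|\le C\Lambda\Xi$, for every control
value. Hence $|I_1+I_3-\Delta_u\HH|+|I_2|\le C\Lambda\Xi^2|\hat X|$ there.

By \eqref{apriori}, $(\E\Lambda(t)^2)^{1/2}\le Cw_u(t)$. H\"older's inequality
and \eqref{stab} now yield
\[
|R(u,E)|\le C|E|^{3/2}\Big(1+\int_0^Tw_u\dd t\Big)+C|E|^{1/2}\int_Ew_u\dd t .
\]
Since $w_u\ge1$, this implies \eqref{est}.
\end{proof}

The weight cannot be dropped, even in one dimension.

\begin{example}\label{ex}
Let $n=d=T=1$, $U=\{0,1\}^2$, $x_0=0$, $b=\Phi=0$, $\sigma=u_1$ and
$f=u_2(1+x^2)-2u_1$. Fix $h\in(0,1)$ and $A=\{W(h)^2>h\}$. Take $u_1=0$ and
$u_2(t)=1_A1_{\{t>h\}}$. Then $X^u=p=q=0$, and
$P(t)=2(1-h)\mathbb P(A\mid\F_t)$ for $t\le h$. On $E=[0,h]$ we get
$\HH^u(t,v)=v_2+(\frac12P(t)-2)v_1$, so $v^u=(1,0)$. Therefore
\[
J(u_E)-J(u)=-2h+(1-h)\E[W(h)^21_A],\qquad
\E\int_E\Delta_u\HH\dd t=-2h+(1-h)h\,\mathbb P(A).
\]
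Thus $R(u,E)=h(1-h)\E(W(1)^2-1)^+$ is of order $|E|$, contrary to
\cite[Proposition 3.1]{JX}.
\end{example}

\begin{remark}
The last application of It\^o's formula in the proof of that proposition omits
the integrals over $E$ of $(q^i)\tp\hat\sigma^i_xX_1$ and
$X_1\tp Q^i\hat\sigma^i$, where $X_1$ is the first variation of the state. For a
fixed control they are $o(|E|)$, which suffices for the maximum principle. Such
terms are familiar from second-order necessary conditions \cite{ZZ}. The
linear-quadratic class of \cite[Theorem 3.10]{JX} is unaffected. There
$I_0=I_2=0$, and our computation gives
$J(v)-J(u)=\E\int_0^T[\HH^u(t,v)-\HH^u(t,u)]\dd t$ for all controls $u,v$. So
$v^u$ is optimal and one iteration suffices.
\end{remark}

\subsection{Two selection rules and their convergence}
The intervals of level $N\ge1$ are the $2^{N-1}$ equal parts of $[0,T]$. We
measure the share of an interval in one of two ways:
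\[
\nu_u(E)=\frac{|E|}{T}\quad\text{(uniform rule)},\qquad
\nu_u(E)=\frac{\int_Ew_u\dd t}{\int_0^Tw_u\dd t}\quad\text{(weighted rule)}.
\]

\begin{algo}\label{alg}
Start from a control $u^0$. Given $u=u^m$, put $u^{m+1}=u$ if $\mu(u)=0$.
Otherwise do the following for $N=1,2,\dots$.
\begin{enumerate}
\item Select the leftmost interval $E$ of level $N$ such that
\begin{equation}\label{select}
\E\int_E\Delta_u\HH(t)\dd t\le\mu(u)\,\nu_u(E).
\end{equation}
\item If
\begin{equation}\label{accept}
J(u_E)-J(u)\le\tfrac12\mu(u)\,\nu_u(E),
\end{equation}
accept $E$, put $u^{m+1}=u_E$ and end the iteration. If not, reject $E$ and go
to level $N+1$.
\end{enumerate}
\end{algo}

Some interval satisfies \eqref{select}, because both sides sum to $\mu(u)$ over
a level. With the uniform rule this is Algorithm 1 of \cite{JX}, run without its
stopping test. Under either rule, a rejected interval satisfies
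\begin{equation}\label{reject}
R(u,E)>\tfrac12|\mu(u)|\,\nu_u(E).
\end{equation}

\begin{theorem}\label{thm-uniform}
Let Assumption \ref{ass} hold and use the uniform rule. There is $C=C(L,T)$ such
that, for every initial guess and every $\delta\in(0,1]$, each iteration
terminates and
\[
\#\{m:|\mu(u^m)|>\delta\}\le\exp(C\delta^{-2}).
\]
In particular $\mu(u^m)\to0$, and
$\min_{m\le M}|\mu(u^m)|=O((\log M)^{-1/2})$.
\end{theorem}

\begin{proof}
Let $u=u^m$ with $\mu(u)<0$, and suppose that the intervals $E_1,\dots,E_r$
selected at the first $r$ levels are rejected. Put $g_N=|E_N|^{-1/2}1_{E_N}$. By
\eqref{est} and \eqref{reject}, $K\langle w_u,g_N\rangle>|\mu(u)|/(2T)$, with
the scalar product of $L^2(0,T)$. Wherever the intervals lie,
$\langle g_N,g_{N'}\rangle\le2^{-|N-N'|/2}$, and
$\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. Hence
\[
\frac{r|\mu(u)|}{2T}\le K\|w_u\|_{L^2}\Big\|\sum_{N=1}^rg_N\Big\|_{L^2}
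\le K^2\sqrt{6r}.
\]
So $r\le24T^2K^4\mu(u)^{-2}$, and the iteration terminates. If level $r+1$ is
accepted, the cost falls by at least $2^{-r-1}|\mu(u)|$. The total decrease is
at most $2K$. Therefore at most $4K\delta^{-1}2^{24T^2K^4\delta^{-2}}$ iterates
have $|\mu|>\delta$.
\end{proof}

\begin{theorem}\label{thm-weighted}
Let Assumption \ref{ass} hold and use the weighted rule. For every initial
guess, each iteration terminates and \eqref{cubic} holds with $c=1/(16K^5)$.
Consequently, for all $\delta>0$,
\[
\sum_{m\ge0}|\mu(u^m)|^3\le32K^6,\qquad
\#\{m:|\mu(u^m)|>\delta\}\le32K^6\delta^{-3}.
\]
\end{theorem}

\begin{proof}
Now \eqref{est} gives $R(u,E)\le K^2|E|^{1/2}\nu_u(E)$. By \eqref{reject}, a
rejected interval is longer than $\mu(u)^2/(4K^4)$. So the iteration terminates,
and the accepted interval is either $[0,T]$ or longer than $\mu(u)^2/(8K^4)$.
Since $\nu_u(E)\ge|E|/K$ and $|\mu(u)|\le K$, in both cases
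$\nu_u(E)\ge\mu(u)^2/(8K^5)$. Insert this in \eqref{accept} and sum over $m$.
\end{proof}

\section{Sharpness of the convergence rates}

\subsection{Logarithmic convergence under the uniform rule}

\begin{theorem}\label{thm-slow}
There is a problem satisfying Assumption \ref{ass}, with $n=3$, $d=1$, $T=2$ and
five control values, that has the following property. For every nonincreasing
sequence $a_1\ge a_2\ge\dots\ge0$ with $\sum_ia_i^2\le1$, there is an initial
guess for which Algorithm \ref{alg} with the uniform rule gives
\[
|\mu(u^m)|>2^{-10}a_i\qquad\text{whenever }0\le m<2^i .
\]
\end{theorem}

Take $a_i=r^{-1/2}1_{\{i\le r\}}$ with $r=\lfloor2^{-20}\delta^{-2}\rfloor$ and
$\delta\le2^{-10}$. Then the residual exceeds $\delta$ for $2^r$ iterations,
which matches Theorem \ref{thm-uniform}. The choice $a_i=1/(2i)$ gives a single
run with $|\mu(u^m)|\ge c/\log(m+2)$. On that run $\sum_m|\mu(u^m)|^3=\infty$,
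so \eqref{cubic} fails for every positive constant.

The problem is as follows. Let $U=\{0,e_1,e_2,e_3,e_4\}\subset\R^4$, where the
$e_i$ are the unit vectors, and let $x_0=0$,
\begin{equation}\label{problem}
\begin{gathered}
\mathrm{d}X_1=u_1\dd t,\qquad \mathrm{d}X_2=u_2\dd W,\qquad
\mathrm{d}X_3=u_2\dd t,\qquad \Phi(x)=x_3^2,\\
\begin{aligned}
f(t,x,u)={}&\tfrac14(1-t)^+(u_1+u_2+u_3+u_4)-\min\{1,2-t\}\,u_1\\
&-(t-1)^+x_1u_2+x_1(u_3+u_4)+(x_2^2-x_3)u_4 .
\end{aligned}
\end{gathered}
\end{equation}
On $[1,2]$ the noisy value $e_2$ will promise a gain that is not realized at any
coarse level. On $[0,1]$ there will be real gains, but on a comb so fine that
only a very deep level detects them.

Fix an integer $\ell_0\ge0$ and a nondecreasing sequence of integers
$n_\ell\ge\ell+1$, $\ell\ge\ell_0$. Divide $D_\ell=[1-2^{-\ell},1-2^{-\ell-1})$
into \emph{cells} of length $2^{-n_\ell}$, and call the first eighth of each cell
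a \emph{tooth}. Let $S_m$ be the union of all teeth except the $m$ leftmost
ones. Let $\xi$ be an $\F_{3/2}$-measurable random variable with values in
$[0,\frac12]$. Define a control by
\[
\tilde u^m=e_1\text{ on }S_m,\qquad 0\text{ on }[0,1)\setminus S_m,\qquad
e_3\text{ on }[1,2-\xi],\qquad e_4\text{ on }(2-\xi,2],
\]
and put
\[
\kappa(h)=\E\big[\xi\big((W(1+h)-W(1))^2-h\big)\big].
\]
The proof of Theorem \ref{thm-slow} rests on the next lemma.

\begin{lemma}\label{lem}
Suppose that the first tooth of $S_m$ lies in $D_\ell$ and that
\begin{equation}\label{kappa}
\kappa(h)\ge2^{-\ell-2}h\qquad\text{for }h=2^{-i},\quad 1\le i\le n_\ell+2 .
\end{equation}
Then $|\mu(\tilde u^m)|>2^{-\ell-4}$, and one iteration with the uniform rule
takes $\tilde u^m$ to $\tilde u^{m+1}$.
\end{lemma}

\begin{proof}
Write $u=\tilde u^m$, $S=S_m$ and $A=|S|$. Then $S\subset[1-2^{-\ell},1)$ and
$2^{-\ell-4}<A\le2^{-\ell-3}$.

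\emph{Step 1: the Hamiltonian.} We have $X_2=X_3=0$ and
$X_1(t)=|S\cap[0,t]|$, so
\begin{equation}\label{Jcomb}
J(u)=\tfrac14\int_S(1-t)\dd t .
\end{equation}
The adjoint equations give
\[
p_1=\min\{1,2-t\},\qquad p_2=q_2=0,\qquad
\tfrac12P_{22}=-p_3=\E\Big[\int_t^2u_4\dd s\Bigm|\F_t\Big].
\]
Since $v_2^2=v_2$ on $U$, the random terms cancel:
\[
\HH^u(t,v)=\tfrac14(1-t)^+(v_1+v_2+v_3+v_4)-(t-1)^+X_1v_2+X_1(v_3+v_4).
\]
The minimizer is unique for $t\ne1$. It is $0$ for $t<1$ and $e_2$ for $t>1$.
Hence
\[
-\Delta_u\HH(t)=\tfrac14(1-t)1_S(t)+tA\,1_{[1,2]}(t),\qquad
\tfrac32A\le|\mu(u)|\le2A .
\]
This proves the first claim. Condition \eqref{select} says that the mean of
$-\Delta_u\HH$ over $E$ is at least $|\mu(u)|/2\in[\frac34A,A]$. It holds for
every subinterval of $[1,2]$.

\emph{Step 2: the selected interval.} Let $E\subset[0,1]$ be dyadic. If $E$ is
not a proper subinterval of a cell, then $|E\cap S|\le|E|/8$. The mean over $E$
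is then at most $2^{-\ell-5}<\frac34A$, so \eqref{select} fails.

Suppose that $E$ satisfies \eqref{select}. Let $E'$ have the same length and
start at the left end of $S$. The first cell meeting $S$ is the longest such
cell, so $E'$ is dyadic and $|E'\cap S|\ge|E\cap S|$. As $1-t$ decreases, $E'$
also satisfies \eqref{select}, and no interval to its left does. Thus, at the
level of length $h\le1$, the selected interval is either $[1,1+h]$ or an initial
part of the first cell meeting $S$.

The mean over the first tooth is at least $2^{-\ell-3}\ge A$. So the second case
occurs at the latest when $h=2^{-n_\ell-3}$. When it first occurs, $E\cap S$ is
exactly the first tooth, and $u_E=\tilde u^{m+1}$. By \eqref{Jcomb} we then have
$R(u,E)=0$, so \eqref{accept} holds.

\emph{Step 3: all earlier levels are rejected.} For $E=[0,2]$ we have
$J(u_E)=1>J(u)$. For $E=[1,2]$ we have $J(u_E)-J(u)=1-\frac32A>0$. Finally let
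$E=[1,1+h]$, with $h$ as in \eqref{kappa}. After the spike,
$X_2=W(1+h)-W(1)$ and $X_3=h$. Therefore
\[
J(u_E)-J(u)=-A\int_1^{1+h}t\dd t+\kappa(h)+h^2
\ge(2^{-\ell-2}-2A)h+h^2>0 .\qedhere
\]
\end{proof}

It remains to find a bounded $\xi$ that satisfies \eqref{kappa} at many scales
at once. For $j\ge1$, let $\zeta_j$ and $\zeta_j'$ be the increments of $W$ over
the first and second halves of $T_j=[1+2^{-j-1},1+2^{-j}]$, normalized to
variance one. Put $\eta_j=\zeta_j\zeta_j'$. If $\xi-\frac14$ is an odd function
of the sequence $(\eta_j)$, then
\begin{equation}\label{kappa-formula}
\kappa(2^{-i})=\sum_{j\ge i}2^{-j-1}\E[\xi\eta_j].
\end{equation}
Indeed, square the identity
$W(1+2^{-i})-W(1)=\sum_{j\ge i}2^{-(j+2)/2}(\zeta_j+\zeta_j')$. Changing the
sign of one pair $(\zeta_j,\zeta_j')$ shows that products with different indices
contribute nothing. Changing the signs of all the $\zeta_j'$ shows that $\xi$ is
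uncorrelated with $\zeta_j^2+\zeta_j'^2$. This leaves \eqref{kappa-formula}.

\begin{proof}[Proof of Theorem \ref{thm-slow}]
Take $\ell_0=6$, $r_\ell=\#\{i:a_i>2^{5-\ell}\}$ and $n_\ell=r_\ell+\ell+1$.
Then $D_\ell$ contains $2^{r_\ell}$ teeth. For $i\ge1$ put
$\alpha_i=2^{3-\ell}$, where $\ell\ge6$ is the least index with
$i\le n_\ell+2$. Since $\sum_\ell r_\ell4^{5-\ell}\le\frac43\sum_ia_i^2$,
\[
\sum_i\alpha_i^2\le\sum_{\ell\ge6}(r_\ell+\ell+3)4^{3-\ell}
\le\tfrac1{12}+\tfrac15<1 .
\]
We use a Riesz product with imaginary coefficients, a device of Salem and
Zygmund \cite{SZ}:
\[
\xi=\frac14+\frac18\operatorname{Im}\prod_{j\ge1}
\big(1+\sqrt{-1}\,\alpha_j\operatorname{sgn}\eta_j\big).
\]
The partial products form a martingale of modulus at most $e^{1/2}<2$. So the
product converges, $\xi\in[0,\frac12]$, and $\xi-\frac14$ is odd. By
independence and $\E|\eta_j|=2/\pi$, we get $\E[\xi\eta_j]=\alpha_j/(4\pi)$.
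Now \eqref{kappa-formula} gives $\kappa(2^{-i})\ge2^{-i}\alpha_i/(8\pi)$, so
\eqref{kappa} holds for every $\ell\ge6$.

Start from $u^0=\tilde u^0$. By Lemma \ref{lem}, $u^m=\tilde u^m$ for all $m$.
Let $m<2^i$, and let the first tooth of $S_m$ lie in $D_\ell$. If $\ell>6$, then
$m\ge2^{r_{\ell-1}}$, so $i>r_{\ell-1}$ and $a_i\le2^{6-\ell}$. The last
inequality also holds if $\ell=6$. Hence
$|\mu(u^m)|>2^{-\ell-4}\ge2^{-10}a_i$.
\end{proof}

\subsection{A constant initial guess}
The initial guess above is irregular. The algorithm can, however, produce such a
control by itself.

\begin{theorem}\label{thm-const}
There are absolute constants $L,c,\delta_0>0$ with the following property. For
each $\delta\in(0,\delta_0)$ there is a problem satisfying Assumption \ref{ass}
with constant $L$, with $n=7$, $d=1$, $T=2$ and six control values, and there is
a constant initial guess, for which the uniform rule gives $|\mu(u^m)|>\delta$
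for all $m\le\exp(c\delta^{-2})$.
\end{theorem}

\begin{proof}
Choose $\ell$ with $\delta\le2^{-\ell-4}<2\delta$. For small $\delta_0$ we have
$\ell\ge6$. Put $r=4^{\ell-3}$, $\ell_0=\ell$ and $n_{\ell+j}=r-2+j$ for
$j\ge0$. Then $D_\ell$ contains $2^{r-\ell-3}\ge\exp(c\delta^{-2})$ teeth.

\emph{Step 1: storing $\xi$ in the state.} Let $G=\eta_1+\dots+\eta_r$. From
$\E G^2=r$ and $\E G^4\le9r^2$, H\"older's inequality gives $\E|G|\ge\sqrt r/3$.
For $\xi=\frac121_{\{G>0\}}$, exchangeability gives $\E[\xi\eta_j]=\E|G|/(4r)$
when $j\le r$, and the expectation is $0$ when $j>r$. By \eqref{kappa-formula},
$\kappa(h)\ge2^{-\ell}h/3$ for $h=2^{-i}$, $1\le i\le r$. So the finitely many
inequalities \eqref{kappa} hold strictly.

Add two uncontrolled coordinates,
\[
\mathrm{d}X_4=\theta(t)\dd W,\qquad \mathrm{d}X_5=\vartheta(t)X_4\dd W .
\]
For $j\le r$, let $\theta=\epsilon^j$ on the first half of $T_j$ and
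$\vartheta=2^{j+2}\epsilon^{-j}$ on the second half, with both zero elsewhere.
Then $X_5(3/2)\to G$ in $L^2$ as $\epsilon\to0$. Fix a small $\epsilon$,
approximate $\theta,\vartheta$ in $L^2$ by continuous functions supported in
$[1,3/2]$, and multiply these by positive constants so that
$|\theta|,|\vartheta|\le1$. Nonzero double Wiener integrals have no atoms.
Hence, for a close enough approximation, $X_5(3/2)\ne0$ almost surely and
\eqref{kappa} holds for $\xi=\frac121_{\{X_5(3/2)>0\}}$. We use this $\xi$ from
now on.

\emph{Step 2: the enlarged problem.} Add a control value $e_5$, at which $f=10$
and $X_1,X_2,X_3$ do not move. Define
\begin{gather*}
\varphi(t,x,0)=\operatorname{dist}(t,[0,1]\setminus S_0),\qquad
\varphi(t,x,e_1)=\operatorname{dist}(t,S_0),\qquad \varphi(t,x,e_2)=1,\\
\varphi(t,x,e_3)=(1-t)^++(t-\tfrac32)^+\tanh x_5,\qquad
\varphi(t,x,e_4)=(\tfrac32-t)^+ .
\end{gather*}
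Almost everywhere, $\tilde u^0(t)$ is the unique minimizer of
$\varphi(t,X(t),\cdot)$, and the minimum lies in $[-\frac12,0]$. Add the
coordinates
\[
\mathrm{d}X_6=1_{\{u\ne e_5\}}\big(\varphi(t,X,u)-f(t,0,u)\big)\dd t,\qquad
\mathrm{d}X_7=\tfrac121_{\{u=e_5\}}\dd t,
\]
and take $\Phi=x_3^2+x_6x_7$ and $x_0=0$. Assumption \ref{ass} holds with an
absolute $L$, and $|X_6|\le6$.

The adjoint components belonging to $x_1,x_2,x_3$ are unaffected by the new
coordinates. The coefficients of $X_4,X_5$ contribute to $\HH^u$ only terms
independent of $v$, which we omit. Moreover $p_6=\E[X_7(2)\mid\F_t]$ and
$p_7=\E[X_6(2)\mid\F_t]$.

\emph{Step 3: the iterates.} For $u^0\equiv e_5$ we have $p_6=1$ and
$p_1=p_3=p_7=q_2=P_{22}=0$. Thus $\HH^{u^0}(t,v)=\varphi(t,X(t),v)$ for
$v\ne e_5$, and $\HH^{u^0}(t,e_5)=10$. So $v^{u^0}=\tilde u^0$ and
$20\le|\mu(u^0)|\le21$. As $J(u^0)=20$ and $J(\tilde u^0)<1$, level one is
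accepted and $u^1=\tilde u^0$.

A control that avoids $e_5$ has $X_7=p_6=0$. Its cost, and its $\HH$-function on
the five old values, are those of \eqref{problem}. At each $\tilde u^m$ we have
$\HH(t,e_5)=10+\frac12p_7\ge7$, so $e_5$ is not a minimizer. Lemma \ref{lem}
therefore gives $u^{m+1}=\tilde u^m$ and $|\mu(u^{m+1})|>\delta$ for
$0\le m<2^{r-\ell-3}$.
\end{proof}

\subsection{Optimality of the weighted rule}
We finally show that no other use of the minimizers improves on Theorem
\ref{thm-weighted} uniformly in the dimension. For finite $U$, call a sequence
of controls $(u^m)$ an \emph{MSA sequence} if there are controls $v^m$ such that:
\begin{itemize}
\item[(a)] $v^m(t)$ minimizes either $\HH^{u^m}(t,v)$ or the first-order
Hamiltonian along $u^m$, plus $\rho_m|v-u^m(t)|^2$ for some $\rho_m\ge0$;
\item[(b)] every value that $u^{m+1}$ takes on a set of positive measure in
$(t,\omega)$ is also taken on such a set by one of $u^0,v^0,\dots,v^m$.
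\end{itemize}
This covers both rules above and the penalized iteration of \cite{SS}. It also
allows random spike sets, and even exact minimization of $J$ over all controls
that use the values found so far.

\begin{theorem}\label{thm-opt}
There is an absolute constant $L$ with the following property. For every
$M=2^r$, $r\ge1$, there is a problem satisfying Assumption \ref{ass} with
constant $L$, with $T=1$, $d=6$, $n=7M+6$ and $U=\{0,\frac1M,\dots,1\}$, on which
every MSA sequence with $u^0\equiv0$ satisfies
\[
|\mu(u^m)|>\tfrac12M^{-1/3}\qquad\text{for }0\le m<M .
\]
In particular, for $0<\delta\le\frac14$, more than $\delta^{-3}/16$ iterations
may be needed to reach $|\mu|\le\delta$.
\end{theorem}

The proof reveals one control value per iteration, as in the chain constructions
of \cite{Nes,CDHS}. It also penalizes controls that use few values, as in the
sparsity bound for the Frank--Wolfe method \cite{Jaggi}. The exponent $3$ arises
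because this penalty is paid through the diffusion.

\begin{proof}
\emph{Step 1: the problem.} Let $\Lambda_{lk}$ be the tent function of height
one on $[k2^{-l},(k+1)2^{-l}]$. Parseval's identity for the Haar system gives,
for $s,s'\in U$,
\[
s\wedge s'=ss'+\sum_{l=0}^{r-1}\sum_{k=0}^{2^l-1}
2^{-l-2}\Lambda_{lk}(s)\Lambda_{lk}(s')=\beta(s)\tp\Gamma\beta(s'),
\]
where $\beta(s)=(s,(2^{-l/8}\Lambda_{lk}(s))_{l,k})\in\R^M$ and
$\Gamma=\operatorname{diag}(1,(2^{-3l/4-2})_{l,k})$. Both $|\beta(s)|$ and
$|\Gamma|$ are bounded independently of $M$.

Fix $\chi\in C_c^\infty(\R^6)$ equal to one on the unit ball, and put
$\psi(z)=|z|^3\chi(z/\lambda)$, with $\lambda\ge1$ to be chosen. By scaling, the
Lipschitz constant of $\psi_{zz}$ does not depend on $\lambda$. The state is
$(Y,Z_0,\dots,Z_M)\in\R^M\times(\R^6)^{M+1}$. It starts at zero, and
\[
\mathrm{d}Y=\beta(u)\dd t,\quad \mathrm{d}Z_j=1_{\{u=j/M\}}\dd W,\quad
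f=\frac{u}{8M},\quad \Phi=-\tfrac12y\tp\Gamma y+\sum_{j=0}^M\psi(z_j).
\]
Since $\Phi_{xx}$ is block diagonal, Assumption \ref{ass} holds with an absolute
$L$. The processes $p$ and $P$ are the conditional expectations of their
terminal values.

\emph{Step 2: one new value per iteration.} Suppose that $u\le m/M$. For $j>m$
we have $Z_j=0$, so the blocks of $p,q,P$ belonging to $z_j$ vanish. For
$v>m/M$, the term
\[
p_y(t)\tp\beta(v)=-\E\Big[\int_0^1u(s)\wedge v\dd s\Bigm|\F_t\Big]
\]
does not depend on $v$. On $\{v\in U:v>m/M\}$, therefore, both Hamiltonians
equal $v/(8M)$ plus a term independent of $v$, and the penalty in (a) is
nondecreasing. So all minimizers are at most $(m+1)/M$. By (b) and induction,
$u^m\le m/M$.

\emph{Step 3: the residual.} Let $u$ be any control that avoids the value $1$.
Let $\tau_j$ be the time that it spends at $j/M$, so $\sum_j\tau_j=1$. Put
$V=\sum_{i,j}|i-j|\tau_i\tau_j$, and write $Z_j$ for $Z_j(1)$. We compare $u(t)$
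with $v=1$. The drift contributes
\[
\E\int_0^1p_y\tp\big(\beta(u(t))-\beta(1)\big)\dd t
=\E\int_0^1\!\!\int_0^1(u(s)-u(t))^+\dd s\dd t=\frac{\E V}{2M}.
\]
Using It\^o's isometry for the terms with $q$, and the tower property for those
with $P$, we obtain
\[
|\mu(u)|\ge\frac{\E V}{2M}+\sum_j\E\Big[\psi_z(Z_j)\tp Z_j
-\tfrac12\tau_j\operatorname{tr}\psi_{zz}(Z_j)\Big]-\frac1{8M}.
\]
The fourth moments of the $Z_j$ are bounded uniformly in $u$. So replacing
$\psi$ by $|z|^3$ changes the sum by at most $CM/\lambda$, with $C$ absolute.
Choose $\lambda$ so that this is at most $1/(8M)$. The $j$th summand becomes
$\E[3|Z_j|^3-\frac{21}2\tau_j|Z_j|]$.

Let $\tau_j(t)$ be the occupation time up to $t$. Then
$|Z_j(t)|^2-6\tau_j(t)$ is a martingale. Integrating by parts, as in the usual
proof of the Burkholder--Davis--Gundy inequalities, we get
\[
\E\tau_j^{3/2}=\tfrac14\E\int_0^1\tau_j(t)^{1/2}\dd|Z_j(t)|^2
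\le\tfrac14\E\big[\tau_j^{1/2}|Z_j|^2\big].
\]
H\"older's inequality gives first $\E|Z_j|^3\ge8\E\tau_j^{3/2}$ and then
$\E[\tau_j|Z_j|]\le\frac14\E|Z_j|^3$. The summand is thus at least
$\frac38\E|Z_j|^3\ge3\E\tau_j^{3/2}$, and
\begin{equation}\label{gap}
|\mu(u)|\ge\E\Big[\frac V{2M}+3\sum_j\tau_j^{3/2}\Big]-\frac1{4M}.
\end{equation}

\emph{Step 4: a pathwise bound.} On each path, some $i$ satisfies
$\sum_j|i-j|\tau_j\le V$. By Markov's inequality, the indices with $|j-i|\le2V$
carry at least half of the time. There are at most $k=4V+1$ of them, so
convexity gives $3\sum_j\tau_j^{3/2}\ge3\cdot2^{-3/2}k^{-1/2}\ge k^{-1/2}$. By
the inequality of arithmetic and geometric means,
\[
\frac V{2M}+k^{-1/2}=\frac k{8M}+\frac1{2\sqrt k}+\frac1{2\sqrt k}-\frac1{8M}
\ge3(32M)^{-1/3}-\frac1{8M}.
\]
Now \eqref{gap} yields $|\mu(u)|\ge3(32M)^{-1/3}-3/(8M)>\frac12M^{-1/3}$. By
Step 2, this applies to $u^m$ for all $m<M$. For the last assertion, take a
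power of two $M\in(\delta^{-3}/16,\delta^{-3}/8]$.
\end{proof}

\begin{remark}
Theorems \ref{thm-weighted} and \ref{thm-opt} identify $\delta^{-3}$ as the
optimal dimension-free order for MSA sequences. We do not determine the optimal
order in a fixed dimension.
\end{remark}

\end{document}
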